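# A Short Proof of the Boosting Approximation Gap for Sparse Additive Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting chooses the terms of an additive model one at a time, so its $k$-term model can be worse than the best one. Yang, Le Bodic and Boley showed that, for rule ensembles under squared loss, the worst-case gap is at least $1/2-1/(4k-2)$. We give a short proof that rests on one geometric fact: an axis-parallel box containing two standard unit vectors contains the origin. The proof attains the bound exactly, for every $k$ and every way of breaking ties. It also shows that, for every $k\ge 2$, the gap can be arbitrarily close to the entire initial risk. A second short argument recovers the bound with the additional features of the original example, namely $2k-1$ data points, one input variable and targets in $[-1,1]$.

**Keywords:** Gradient boosting · Forward selection · Approximation gap · Additive model · Rule learning

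## 1 Introduction

Gradient boosting [6] builds an additive model by repeatedly adding the basis function that looks best given the current fit. A selected function is never exchanged for another. When only $k$ terms are allowed, as in interpretable rule ensembles, this can leave a substantial *approximation gap* between the risk of the boosting model and that of the optimal $k$-term model.

Earlier work has bounded this gap from both sides. Das and Kempe [3] give guarantees for greedy selection, which weaken as the basis functions approach linear dependence. When the basis functions can be designed freely, greedy methods can perform badly even on a combination of just two of them [1,2,4,5]. For rules, Yang, Le Bodic and Boley [8, Theorem 1] proved that the worst-case gap is at least $1/2-1/(4k-2)$; see also Yang's thesis [7]. Theirs is the only proof of this bound that we know of. It uses alternating targets with linearly decreasing magnitudes, distinguishes three types of candidate rules, and derives an admissible range for the rate of decrease. It then evaluates two risks in closed form and analyzes their difference.

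In this note, we prove the bound on a different dataset, where the choice made by boosting follows from the single inequality $j^2<m^2+j$ for $0\le j\le m$. The idea of hiding the target in two nearly dependent basis functions comes from the examples cited above. The closest is that of Foster, Karloff and Thaler [5, Appendix B], in which forward selection collects orthogonal vectors one by one and overlooks an exact two-term fit. Our contribution is a simple realization of this behavior in which *all* axis-parallel boxes are available to the algorithm.

Section 2 fixes the setting, and Section 3 proves the bound. Section 4, which is independent of Section 3, proves it again for one input variable and bounded targets. Section 5 concludes. No proof relies on a cited result.

## 2 Background

A dataset is a list of $n$ points $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$. A **query** is the indicator $\mathbb 1_B$ of an axis-parallel box $B=\prod_{j=1}^d[l_j,u_j]$, and it **covers** the data points whose inputs lie in $B$. Its **output vector** is $(\mathbb 1_B(\mathbf x_i))_i\in\mathbb R^n$. An **additive rule ensemble** with $k$ rules is a function $f=\sum_{t=1}^k\beta_t\mathbb 1_{B_t}$ with real weights $\beta_t$.

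### 2.1 Risk and Approximation Gap

As in [8, Theorem 1], we use the unregularized empirical risk under squared loss,

$$R(f)=\frac1n\sum_i\bigl(y_i-f(\mathbf x_i)\bigr)^2 .$$

Let $f_k$ be the boosting model after $k$ iterations, starting from $f_0=0$, and let $f_k^*$ minimize $R$ among ensembles with at most $k$ rules. The **approximation gap** is $R(f_k)-R(f_k^*)$.

The gap scales with the square of the targets, so a meaningful bound needs a normalization. The conclusion of [8] expresses the gap as a fraction of the initial risk, which amounts to requiring $R(f_0)=1$. We do this in Section 3. The example in [8] also satisfies $|y_i|\le1$, and we impose that restriction in Section 4.

### 2.2 Forward Selection and Boosting

The theorem of [8] concerns **idealized boosting**, or forward selection. Each iteration adds a query that gives the least risk once all weights have been refitted. Unless stated otherwise, ties may be broken arbitrarily.

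Say that a boosting model **isolates** a set $S$ of data points if the output vectors of its queries span exactly the vectors supported on $S$. Being a least-squares fit, such a model predicts $y_i$ on $S$ and $0$ elsewhere. The model $f_0$ isolates the empty set.

Suppose that the current model isolates $S$, and let $J$ be the set of points outside $S$ covered by a candidate query. The old weights can cancel the effect of this query on $S$, and they have no effect outside $S$. Adding the query therefore lowers the total loss $nR$ by the **gain**

$$G(J)=\max_\beta\sum_{i\in J}\bigl(y_i^2-(y_i-\beta)^2\bigr)=\frac1{|J|}\Bigl(\sum_{i\in J}y_i\Bigr)^2, \tag{1}$$

with $G(\emptyset)=0$. Boosting selects a query of maximum gain. If that query has $J=\{i\}$, the new model isolates $S\cup\{i\}$.

## 3 Lower Bound on Boosting Risk Gap

For a positive integer $m$, let $\mathbf e_1,\dots,\mathbf e_m$ be the standard unit vectors of $\mathbb R^m$, and put $c=\sqrt{m+1}$. The dataset $D_m$ consists of

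- the $m$ **spikes** $(\mathbf e_1,c),\dots,(\mathbf e_m,c)$, and
- $m^2$ copies of the point $(\mathbf 0,0)$.

The value of $c$ serves only to make $R(f_0)=mc^2/(m+m^2)=1$. We first exhibit a reference ensemble.

**Lemma 1.** *On $D_m$, we have $R(f_k^*)=0$ for all $k\ge2$.*

*Proof.* The ensemble $c\,\mathbb 1_{[0,1]^m}-c\,\mathbb 1_{\{\mathbf 0\}}$ fits every data point. □

Both of these rules cover the origin. The next lemma shows that boosting avoids such rules.

**Lemma 2.** *On $D_m$, the model $f_t$ isolates a set of $t$ spikes for every $0\le t\le m$. Consequently, $R(f_t)=1-t/m$.*

*Proof.* The claim holds for $t=0$. Assume it for some $t<m$. By (1), a query that covers just one new spike has gain $c^2$. A query that covers the origin and $j$ new spikes, where $0\le j\le m$, has gain

$$\frac{j^2c^2}{m^2+j}<c^2 .$$

Hence the selected query avoids the origin and, having positive gain, covers a new spike. It cannot cover two spikes, because a box containing two distinct standard unit vectors contains their coordinatewise minimum $\mathbf 0$. Thus $f_{t+1}$ isolates $t+1$ spikes.

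The risk formula follows because each of the $m-t$ remaining spikes contributes $c^2/n=1/m$. □

The two lemmas give the bound of [8] and also determine the worst case.

**Theorem 1.** *For every $k\ge1$, there is a dataset with $R(f_0)=1$ on which*

$$R(f_k)-R(f_k^*)=\frac12-\frac1{4k-2}. \tag{2}$$

*Moreover, for every $k\ge2$, the supremum of the gap over all datasets with $R(f_0)=1$ is $1$.*

*Proof.* For $k=1$, boosting is optimal and both sides of (2) vanish. For $2\le k\le m$, Lemmas 1 and 2 show that the gap on $D_m$ is $1-k/m$. Taking $m=2k-1$ gives (2). As $m$ grows the gap tends to $1$, and no gap exceeds $1$ because $R(f_k)\le R(f_0)$. □

Equivalently, for $2\le k\le m$, boosting achieves only the fraction $k/m$ of the optimal risk reduction on $D_m$. The experiments in [8] suggested that the constant in (2) is tight. Relative to the initial risk and over all datasets, it is not tight for any $k\ge2$.

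## 4 The Risk Gap for One Input Variable and Bounded Targets

The dimension and the targets of $D_m$ grow with $m$. To dispense with both, we return to the alternating signs and the reference queries of [8], but let the magnitudes decrease geometrically. One estimate, a case of the Leibniz bound for alternating sums, then handles all candidate queries. The tolerance $\epsilon$ below is the same one that occurs in the proof in [8].

**Theorem 2.** *For every $k\ge1$ and $\epsilon>0$, there is a dataset of $2k-1$ points in $\mathbb R\times[-1,1]$ on which*

$$R(f_k)-R(f_k^*)\ge\frac12-\frac1{4k-2}-\epsilon .$$

*Proof.* Let $0<\rho<1$, and take $x_i=i$ and $y_i=(-\rho)^i$ for $0\le i\le 2k-2$. Suppose that $t<k$ and that $f_t$ isolates $\{0,\dots,t-1\}$, as it does for $t=0$. A query of positive gain has $J=\{a,\dots,b\}$ with $t\le a\le b$, and

$$\Bigl|\sum_{i\in J}y_i\Bigr|=\frac{|(-\rho)^a-(-\rho)^{b+1}|}{1+\rho}\le\frac{\rho^a+\rho^{b+1}}{1+\rho}\le\rho^t=|y_t| . \tag{3}$$

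The last inequality is strict unless $a=b=t$. By (1), boosting therefore selects a query with $J=\{t\}$. By induction, $f_k$ isolates $\{0,\dots,k-1\}$, so as $\rho\to1$,

$$R(f_k)=\frac1{2k-1}\sum_{i=k}^{2k-2}\rho^{2i}\;\longrightarrow\;\frac{k-1}{2k-1}=\frac12-\frac1{4k-2}.$$

Meanwhile $R(f_k^*)\to0$, because the $k$-rule ensemble $\mathbb 1_{[0,2k-2]}-2\sum_{j=1}^{k-1}\mathbb 1_{\{2j-1\}}$ predicts $(-1)^i$ at $x_i$. Any $\rho$ sufficiently close to $1$ proves the claim. □

At $\rho=1$, the choice $J=\{t\}$ still maximizes the gain. Breaking ties in its favor attains the bound with $\epsilon=0$.

It is remarked in [8] that the bound extends to other boosting variants, and this can be read off from our proofs. Suppose that the current model isolates $S$, and that a query covers the nonempty set $I$. Write $J=I\setminus S$, let $\mathbf h$ be the output vector of the query, and let $\mathbf g$ be the gradient of the total loss with respect to the predictions.

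- The **gradient boosting objective** is $|\mathbf h^T\mathbf g|/\|\mathbf h\|_2=2\sqrt{G(J)\,|J|/|I|}$. On both datasets, it is maximized exactly when $I=J$ is a single point of maximum gain. That point is then fitted exactly, whether all weights are refitted (corrective update) or only the new one (stepwise update). Both theorems therefore hold for this objective with either update.
- The **gradient sum objective** is $|\mathbf h^T\mathbf g|=2|\sum_{i\in J}y_i|$, so (3) again forces $J=\{t\}$. Theorem 2 thus holds for this objective with the corrective update. It also holds with the stepwise update if ties go to the query covering the fewest points.

## 5 Conclusion

The lower bound of Yang, Le Bodic and Boley follows from a dataset on which every rule that covers two nonzero targets must also cover many zeros. Boosting then fits one point per iteration, although two rules fit all points. This also determines the worst-case gap relative to the initial risk for every $k$. For one input variable and bounded targets, a geometric sum gives the original bound. We have not determined whether that bound is tight in this restricted setting.
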